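# Scale shapes fate: transfer learning in deep linear networks at every depth and initialization scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a pretrained network depends on how far pretraining has reshaped its features. Tahir, Ganguli and Rotskoff computed the transferability of deep linear networks in the limit of vanishing initialization. We solve the model at every depth and at all layerwise scales of an isotropic initialization, for any source predictor and for anisotropic, non-Gaussian target data. Fine-tuning multiplies the unobserved part of the source predictor by a gain that solves one scalar equation. The published fine-tuning formula corresponds to gain one. With label noise, that formula is the lazy limit, and it is false in the rich limit for which it was stated. Near the interpolation threshold, fine-tuning hurts even when the two tasks are identical. For linear transfer we compute the phase diagram for feature spaces of any dimension. When the overlap exceeds chance, we prove that an explicit intermediate scale beats the lazy limit, the rich limit and optimally tuned ridge regression at every sample size.

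## 1 Introduction

A practitioner with few labels can train a new model or adapt a pretrained one. Which choice is better depends on the two tasks, and also on how pretraining was done. A network started from large weights hardly changes its features, whereas one started from small weights keeps only what the source task needs.

Tahir et al. (2025), henceforth TGR, analyzed the second extreme in deep linear networks. Their tasks are unit vectors at angle $\theta$, and the target has $n=\gamma d$ isotropic Gaussian samples with noise variance $\sigma^2$. For $\gamma<1$, their Theorem 3.9 states that fine-tuning improves on scratch training by $(1-\gamma)(2\cos\theta-1)$. On the basis of simulations, they also propose that pretraining between the lazy and rich regimes can remove negative transfer.

We treat the whole range of scales. In the model of TGR, our main result is

$$
\mathcal T_{\rm ft}=(1-\gamma)(2\kappa\cos\theta-\kappa^2),\qquad
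\kappa^2=\prod_{l=1}^{L-1}\Big[1+\gamma r_l\Big(\frac{\eta}{\kappa^2}-1\Big)\Big],\qquad
\eta=1+\frac{\sigma^2}{1-\gamma}.
\tag{1}
$$

Here $L$ is the depth, and $r_l$ is an explicit measure of feature learning in layer $l$. It tends to $1$ in the rich limit and to $0$ in the lazy limit.

### Related Work

**Transfer learning in solvable models.** Shachaf et al. (2021) found the fine-tuned predictor of an exactly balanced deep linear network, assuming convergence and noiseless labels. Their formula already rescales the source predictor, and it is the zero-scale case of our Theorem 3.9.

Lauditi et al. (2026) study finite feature learning strength by dynamical mean field theory. Their closed-form risks concern frozen features and include the noiseless case of (6) below. For finite source data they treat two layers and leave three kernel constants undetermined. Our results are rigorous, determine the kernel for any source data at any depth, and cover training of all layers.

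Ghane et al. (2024) analyze one-layer models. Anguita et al. (2026) and Declèves et al. (2026) analyze diagonal networks.

**Feature learning and implicit bias.** We use the conservation laws of Arora et al. (2018) and Du et al. (2018), and the fact that the first layer is frozen outside the span of the data (Yun et al., 2021). Aligned trajectories were solved by Saxe et al. (2014). Two-layer networks with structured imbalance are treated by Azulay et al. (2021), Varre et al. (2023), Kunin et al. (2024) and Dominé et al. (2025), and Kunin et al. extend parts of their analysis to deep networks.

For two layers and exact isotropy, our equation (8) is equivalent to the mirror flow description of Azulay et al. and Kunin et al. At zero scale, our variable $z$ is the rescaled predictor of Watanabe et al. (2026).

**High-dimensional regression.** Our random matrix input comes from Knowles and Yin (2017) and Hastie et al. (2022). Matching a ridge penalty to the second moment of the signal is a classical principle; see Wu and Xu (2020). We identify the pretraining scale that produces this penalty.

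### Our contributions

- We show that the learned kernel is an explicit function of the current predictor, whatever the training history. The error bound is free of dimension and width (Theorem 3.3).
- We prove that fine-tuning converges, identify its limit, and compute its transferability at every depth and scale (Theorems 3.9 and 3.10). This extends and corrects the fine-tuning theorems of TGR.
- We compute the linear transfer phase diagram at every scale, including sources whose rank is proportional to $d$ (Theorem 3.5 and its corollaries).
- We prove the proposal of TGR for linear networks, with the optimal scale in closed form (Theorem 3.8).

## 2 General theoretical setting

The model is

$$
f(x)=x^T\beta,\qquad \beta=W_1\cdots W_L,\qquad W_l\in\mathbb R^{d_{l-1}\times d_l},
$$

where $L\ge2$, $d=d_0\le d_1\le\dots\le d_{L-1}$ and $d_L=1$. Its feature map is $\Phi=W_1\cdots W_{L-1}$.

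Training is gradient flow on the weights. A *checkpoint* is any set of weights reached by gradient flow on finitely many successive smooth losses of $\beta$, each run for a finite time or to convergence. Pretraining ends at a checkpoint with predictor $\beta_0$. We assume nothing about the source loss.

The target data are $X\in\mathbb R^{n\times d}$ and $y=X\beta_{\rm t}+e$, with loss $\ell(\beta)=\|X\beta-y\|^2/2n$. *Fine-tuning* runs gradient flow on $\ell$ from the checkpoint. *Linear transfer* freezes $\Phi$ and minimizes $\ell(\Phi w)+\lambda\|w\|^2/2$, taking the minimum norm solution if $\lambda=0$.

For input covariance $\Sigma$, the generalization error and the transferability are

$$
\mathcal R=(\beta-\beta_{\rm t})^T\Sigma(\beta-\beta_{\rm t}),\qquad \mathcal T=\mathcal R_{\rm sc}-\mathcal R_{\rm tx}.
$$

The subscripts refer to the scratch trained and transferred models.

We write $P=X^+X$, $P_\perp=I-P$ and $\beta_{\rm sc}=X^+y$. Matrix norms are operator norms unless marked otherwise. The symbol $\simeq$ means that the difference tends to zero in probability.

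## 3 Deep linear networks: a solvable model at every scale

Fix $M\ge1$. The positive constants $C,c,\delta_0$ depend only on $L$ and $M$, and in probabilistic arguments also on $\gamma$ and $\sigma$.

**Assumption 3.1.** Target inputs are $x=\Sigma^{1/2}\xi$, where $\xi$ has iid entries from a fixed sub-Gaussian law of mean zero and variance one. The spectrum of $\Sigma$ lies in $[1/M,M]$, $\|\beta_{\rm t}\|\le M$, and $e\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The target data are independent of the checkpoint, on which we condition. We let $n,d\to\infty$ with $n/d\to\gamma\in(0,\infty)\setminus\{1\}$.

**Assumption 3.2.** There are scales $\alpha_1,\dots,\alpha_L\in[0,M]$ and a defect $\delta\le\delta_0\le1$ such that, at initialization,

$$
\|W_lW_l^T-\alpha_l^2I\|\le\delta\quad(l<L),\qquad
\big|\|W_L\|^2-\alpha_L^2\big|\le\delta,\qquad
\|W_{L-1}W_L\|\le\delta .
$$

Assumption 3.2 is in force throughout, and Assumption 3.1 in all asymptotic statements. Appendix A shows that Assumption 3.2 covers every small initialization, including that of TGR. At arbitrary scales, it covers orthogonal layers with a zero head, and Gaussian networks with widening layers.

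Put $a_l=\alpha_l^2$ for $l\le L-2$ and $a_{L-1}=\alpha_{L-1}^2+\alpha_L^2$. Define

$$
H(q)=\prod_{l<L}(a_l+q),\qquad h(q)=\prod_{l<L}(\alpha_l^2+q).
$$

For $\beta\neq0$, let $q(\beta)>0$ solve $qH(q)=\|\beta\|^2$, and set

$$
z(\beta)=\frac{\beta}{\sqrt{H(q(\beta))}},\qquad q_0=q(\beta_0),\qquad z_0=z(\beta_0),\qquad r_l=\frac{q_0}{a_l+q_0}.
\tag{2}
$$

Thus $\|z(\beta)\|^2=q(\beta)$.

### 3.1 Pretrained features are a function of the predictor

**Theorem 3.3.**

(a) At every checkpoint with $1/M\le\|\beta\|\le M$, writing $z=z(\beta)$,

$$
\|W_1W_1^T-\alpha_1^2I-zz^T\|+\|\Phi\Phi^T-h(zz^T)\|\le C\sqrt\delta .
$$

(b) Let the network have any number of outputs, with $\delta=0$ and a head initialized at zero. At every checkpoint with end-to-end matrix $B$, we have $\Phi\Phi^T=h(Q)$, where $Q$ is the unique positive semidefinite solution of $Qh(Q)=BB^T$.

The proof is in Appendix C.2. For positive scales, the kernel in (a) is

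$$
h(z_0z_0^T)=h(0)\Big(I+\chi\frac{\beta_0\beta_0^T}{\|\beta_0\|^2}\Big),\qquad \chi=\frac{h(q_0)}{h(0)}-1 .
\tag{3}
$$

Pretraining therefore adds a single spike to an isotropic bulk, however noisy or scarce the source data are. As the scales vanish, the bulk disappears and we recover the rank-one features used by TGR.

### 3.2 Scratch trained models do not depend on the scale

**Theorem 3.4.**

(a) If $\alpha_l\ge1/M$ for all $l<L$, gradient flow on any least squares loss converges to a minimizer from every checkpoint. This also holds in the setting of Theorem 3.3(b).

(b) For any scales, suppose scratch training converges to a minimizer $\beta$ of $\ell$, and $1/M\le\|\beta_{\rm sc}\|\le M$. Then $\|\beta-\beta_{\rm sc}\|\le C\sqrt\delta$.

The proof is in Appendix C.3. We accordingly take $\mathcal R_{\rm sc}$ to be the error of $\beta_{\rm sc}$ at every scale. This is also the baseline of TGR.

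### 3.3 Linear transfer

Once the kernel is known, linear transfer reduces to ridge regression.

**Theorem 3.5.** Let $\alpha_l\ge1/M$ for $l<L$. In the setting of Theorem 3.3(a), let $\delta\to0$ and $\Gamma=h(z_0z_0^T)$. In the setting of Theorem 3.3(b), let $\|B\|\le M$ and $\Gamma=h(Q)$. Fix $\lambda>0$, or take $\lambda=0$ and $\gamma<1$. Put $K=\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and let $\nu>0$ solve

$$
\frac\lambda\nu+\frac1n\operatorname{tr}K(K+\nu)^{-1}=1.
\tag{4}
$$

Then

$$
\mathcal R_{\rm lt}+\sigma^2\simeq
\frac{\sigma^2+\nu^2\|(K+\nu)^{-1}\Sigma^{1/2}\beta_{\rm t}\|^2}{1-\frac1n\operatorname{tr}K^2(K+\nu)^{-2}} .
$$

If instead $\lambda=0$ and $\gamma>1$, then $\mathcal T_{\rm lt}\simeq0$.

We prove this theorem and its two corollaries in Appendix C.4.

**Corollary 3.6 (one source task).** Let $\Sigma=I$ and $\|\beta_{\rm t}\|=1$, and let $\theta$ be the angle between $\beta_0$ and $\beta_{\rm t}$. With $m=h(0)/(h(0)+\nu)$ and $\lambda/\nu+m/\gamma=1$,

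$$
\mathcal R_{\rm lt}+\sigma^2\simeq
\frac{\sigma^2+(1-m)^2\big[\sin^2\theta+(1+\chi m)^{-2}\cos^2\theta\big]}{1-m^2/\gamma}.
\tag{5}
$$

In particular, for $\lambda=0$ and $\gamma<1$,

$$
\mathcal T_{\rm lt}\simeq(1-\gamma)\cos^2\theta\,\big[1-(1+\gamma\chi)^{-2}\big]\ge0 .
\tag{6}
$$

Take $\|\beta_0\|=1$ and send the scales to zero in (5) at fixed $\lambda>0$. Then $m\to0$ and $\chi m\to1/\lambda$, which gives Theorem 3.8 of TGR. Letting $\lambda\to0$ afterwards gives their limiting error $\sin^2\theta$.

By (6), the opposite order of limits produces no negative transfer. Their negative region arises because the weak bulk features are discarded before the head is fitted.

For a large feature space, negative transfer occurs at positive scales too. Consider the following *multi-task model*. We take $\Sigma=I$, $\delta=0$, a zero head, and $\alpha_l=\alpha>0$ for $l<L$. The network has learned $k$ orthonormal source tasks, so $BB^T=\Pi$ is a projector of rank $k$. The target has unit norm, and $\cos^2\theta=\|\Pi\beta_{\rm t}\|^2$. Theorem 3.3(b) gives

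$$
\Gamma=\alpha^{2(L-1)}(I+\chi\Pi),\qquad 1+\chi=(1+q_0/\alpha^2)^{L-1},\qquad q_0(\alpha^2+q_0)^{L-1}=1.
\tag{7}
$$

As $\alpha$ increases, $\chi$ decreases strictly from $\infty$ to $0$.

**Corollary 3.7 (many source tasks).** In the multi-task model, let $k/d\to\rho\in(0,1)$, $\lambda=0$ and $\gamma<1$. Let $s\in\big(0,\min\{\frac\gamma\rho,\frac{1-\gamma}{1-\rho}\}\big)$ be the unique solution of

$$
1+\chi=\frac{(\gamma+(1-\rho)s)(1-\gamma+\rho s)}{(\gamma-\rho s)(1-\gamma-(1-\rho)s)} .
$$

Then

$$
\mathcal T_{\rm lt}\simeq\frac{s\,[\,2(1-\gamma)(\cos^2\theta-\rho)-Js\,]}{1-\gamma-\rho(1-\rho)s^2/\gamma},
$$

where the denominator is positive and

$$
J=(1-\rho)^2\cos^2\theta+\rho^2\sin^2\theta+\rho(1-\rho)\frac{\sigma^2+(1-\gamma)^2}{\gamma(1-\gamma)} .
$$

A random target has overlap $\rho$. At or below this chance level, transfer is negative at every scale. Above it, transfer is positive exactly when $s<2(1-\gamma)(\cos^2\theta-\rho)/J$, which holds for all sufficiently large $\alpha$.

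#### 3.3.1 An intermediate scale removes negative transfer

The next result is exact in finite dimension, and it allows the baseline to be regularized.

**Theorem 3.8.** Consider the multi-task model with Gaussian inputs, $\sigma>0$ and $0<k/d<\cos^2\theta<1$. Set

$$
\Lambda=\frac{d-k}{k}\cot^2\theta,\qquad
\alpha_*=\big[\Lambda(\Lambda^{1/(L-1)}-1)\big]^{-1/(2L)},\qquad
\lambda_*=\frac{\sigma^2\alpha_*^{2(L-1)}(d-k)}{n\sin^2\theta}.
$$

For every $n\ge1$, linear transfer with $(\alpha_*,\lambda_*)$ has strictly smaller expected error than:

1. linear transfer with any $\lambda\ge0$ at any other scale, including the rich limit $\Gamma=\Pi$ and the lazy limit $\Gamma\propto I$;
2. every estimator $T(X)y$ satisfying $T(XU^T)=UT(X)$ for all orthogonal $U$, including $\beta_{\rm sc}$ and ridge regression with the best fixed penalty.

The proof is in Appendix C.5. The optimal scale depends on the overlap, but not on the sample size or the noise level.

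### 3.4 Fine-tuning

We first describe the limit of fine-tuning on a fixed dataset.

**Theorem 3.9.** Let $X$ have full row rank. Suppose that $\|\beta_0\|$, $\|\beta_{\rm sc}\|$ and the condition number of $X$ are at most $M$, and that $\|P_\perp\beta_0\|\ge1/M$. Then fine-tuning converges to an interpolator $\beta_{\rm ft}$, and

$$
\|\beta_{\rm ft}-\beta_{\rm sc}-\kappa P_\perp\beta_0\|\le C\sqrt\delta ,
$$

where the *gain* $\kappa$ is the unique positive solution of

$$
\kappa^2=\prod_{l<L}\Big[1+r_l\,\frac{\|\beta_{\rm sc}\|^2/\kappa^2-\|P\beta_0\|^2}{\|\beta_0\|^2}\Big].
\tag{8}
$$

The proof is in Appendix C.6. Any of the scales may be zero, and no ordering among them is needed. Evaluating this predictor on random data gives our main theorem.

**Theorem 3.10.** Let $\gamma<1$, $1/M\le\|\beta_0\|\le M$ and $\delta\to0$. Define $\nu>0$, $A$ and $\Omega$ by

$$
A=\Sigma(\Sigma+\nu)^{-1},\qquad \operatorname{tr}A=n,\qquad
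\Omega=\frac{\nu^2\,\Sigma(\Sigma+\nu)^{-2}}{1-\frac1n\operatorname{tr}A^2}.
$$

Let $\kappa$ solve (8) with $\|\beta_{\rm sc}\|^2$ replaced by $\beta_{\rm t}^TA\beta_{\rm t}+\sigma^2/\nu$, and $\|P\beta_0\|^2$ replaced by $\beta_0^TA\beta_0$. Then

$$
\mathcal T_{\rm ft}\simeq2\kappa\,\beta_0^T\Omega\beta_{\rm t}-\kappa^2\,\beta_0^T\Omega\beta_0 .
\tag{9}
$$

For Gaussian inputs, (9) also holds for $\mathbb E\,\mathcal T_{\rm ft}$ if $\delta=0$, or if the limit $\delta\to0$ of the predictor is taken first, as in TGR.

The proof is in Appendix C.7. For $\gamma>1$ the minimizer of $\ell$ is unique, so fine-tuning to a minimizer has zero transferability.

**Corollary 3.11.** Let $\Sigma=I$, and let $\beta_0,\beta_{\rm t}$ be unit vectors at angle $\theta$. Then (9) becomes (1). If $\sigma=0$, then $\kappa=1$. If $\sigma>0$, the limit (1) has the following properties.

(a) *Scale.* We have $1<\kappa<\sqrt\eta$, and

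$$
(1-\gamma)(2\cos\theta-1)-\mathcal T_{\rm ft}=(1-\gamma)(\kappa-1)(\kappa+1-2\cos\theta)>0 .
$$

If $\alpha_l=\alpha\bar\alpha_l$, with $\bar\alpha_l>0$ for $l<L$, this gap decreases strictly in $\alpha$ and vanishes as $\alpha\to\infty$.

(b) *Interpolation threshold.* At fixed depth and scales, as $\gamma\uparrow1$,

$$
\mathcal T_{\rm ft}\sim-\sigma^{2-2/L}\Big((1-\gamma)\prod_{l<L}r_l\Big)^{1/L}
$$

uniformly in $\theta$. Transfer is therefore negative on an interval $\gamma_c<\gamma<1$ for every $\theta$, including $\theta=0$.

(c) *Depth.* Take a zero head and $\alpha_l=\alpha$ for $l<L$. As $L\to\infty$, the gain tends to $1$ if $\alpha>1$, and to $\sqrt\eta$ if $\alpha\le1$.

The proof is in Appendix C.8. The phase boundary is $\cos\theta=\kappa/2$, so it moves with the noise, sample size, depth and scale.

Part (a) shows that Theorem 3.9 of TGR fails for every $\sigma>0$ and $0<\gamma<1$. Their proof correctly observes that $P_\perp W_1$ is constant, but then treats $P_\perp\beta$ as constant. The later layers grow in order to fit the noise, and they amplify the frozen part of the first layer.

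For example, take $L=2$, $\gamma=1/2$, $\sigma=1$ and vanishing initialization. Then $\kappa^2=3/2$. At $\cos\theta=0.55$ the transferability is about $-0.076$, whereas the published formula gives $+0.05$. At the noise level $\sigma=0.2$ of their experiments, the same calculation gives $\kappa\approx1.013$, so the discrepancy there is small.

## 4 Conclusion

In an isotropically initialized deep linear network, the predictor determines the learned kernel. This makes both transfer methods solvable across the lazy-to-rich range, and the two methods favor different scales. For noisy tasks of equal norm, fine-tuning improves as the network becomes lazier. For overlap above chance, regularized linear transfer is best at an intermediate scale.

Our results do not cover Gaussian networks with several hidden layers of equal width at a scale of order one. They also leave open fine-tuning with several outputs or a new head, and nonlinear networks.

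## Impact Statement

This paper is mathematical. Its results may help in choosing the initialization of models intended for later adaptation.

## A Initialization assumption

Three families satisfy Assumption 3.2.

**Small weights.** Let $W_l(0)=\alpha\bar W_l$ with arbitrary $\bar W_l$. We may take all scales equal to zero and $\delta=\alpha^2\max_l\|\bar W_l\|^2$. Then $r_l=1$. This contains the setting of TGR, in which pretraining and scratch training converge by their Lemma 3.3 and Theorem 3.5.

**Orthogonal weights.** Let $W_l(0)=\alpha_lO_l$ with $O_lO_l^T=I$ for $l<L$, and let $W_L(0)=0$. Then $\delta=0$, even at width $d$.

**Gaussian weights.** Let the entries be independent and centered, with variance $\alpha_l^2/d_l$ for $l<L$ and $\alpha_L^2/d_{L-1}$ in the head. The singular value bounds of Vershynin (2018, Theorem 4.6.1), with Chebyshev's inequality for the head, give

$$
\delta=O_{\mathbb P}\Big(\max_{l<L}\sqrt{d_{l-1}/d_l}\Big).
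$$

For $L=2$ this is the wide mean field network. If also $\alpha_1=\alpha_2=\alpha$, then (3) gives $\chi=\sqrt{1+\|\beta_0\|^2/\alpha^4}-1$ for any source data.

## B Transferability with finite source data

Let $\Sigma=I$, and let $\beta_{\rm s},\beta_{\rm t}$ be unit vectors at angle $\theta$. Pretrain to a minimizer on $\gamma_{\rm s}d$ standard Gaussian samples with noise variance $\sigma_{\rm s}^2$, where $\gamma_{\rm s}\ne1$.

By Theorem 3.4(b), $\beta_0$ is asymptotically the minimum norm least squares solution. Apply Lemma C.3(b) to the source design, or to its transpose when $\gamma_{\rm s}>1$. With $\bar\gamma=\min(1,\gamma_{\rm s})$, this gives

$$
\beta_0^T\beta_{\rm t}\simeq\bar\gamma\cos\theta,\qquad
\|\beta_0\|^2\simeq v:=\bar\gamma\Big(1+\frac{\sigma_{\rm s}^2}{|1-\gamma_{\rm s}|}\Big).
$$

Theorem 3.10 then yields

$$
\mathcal T_{\rm ft}\simeq(1-\gamma)(2\kappa\bar\gamma\cos\theta-\kappa^2v).
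$$

Here $\kappa$ solves the equation in (1) with $\eta$ replaced by $\eta/v$, and $q_0H(q_0)=v$.

If $\gamma_{\rm s}<1$ and both tasks are noiseless, then $\eta/v>1$ and so $\kappa>1$. The phase boundary thus depends on the amount of source data even without noise, which corrects Theorem C.1 of TGR. For linear transfer, (6) holds with $\cos^2\theta$ replaced by $\bar\gamma^2\cos^2\theta/v$.

## C Proofs

### C.1 Preliminary lemmas

Write $\Phi_j=W_1\cdots W_j$ and $\Phi_0=I$, and set $a_L=0$. Let $g$ be the gradient of the current loss with respect to the predictor. Gradient flow reads

$$
\dot W_l=-\Phi_{l-1}^Tg\,(W_{l+1}\cdots W_L)^T .
$$

We use three standard consequences.

1. The matrices $D_l=W_l^TW_l-W_{l+1}W_{l+1}^T$ are conserved.
2. During training on the target, $P_\perp g=0$, so $P_\perp W_1$ is conserved.
3. If $\ell$ is a least squares loss and $\dot\ell\le-c\|g\|_F^2$, then $\ell-\min\ell$ decays exponentially. The weights then converge, since their path during $[j,j+1]$ has length at most $(\ell(j)-\ell(j+1))^{1/2}$.

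Our first lemma moves the scale of the head into the preceding layer.

**Lemma C.1.** There are a number $\mu\ge0$ with $|\mu-\alpha_L^2|\le3\delta$ and a *shadow network* $\tilde W$, trained on the same losses, such that

$$
\|\tilde W_l(0)\tilde W_l(0)^T-a_lI\|\le4\delta\qquad(1\le l\le L).
\tag{10}
$$

At every checkpoint, the two networks have the same first $L-2$ layers and the same predictor, and

$$
\tilde W_{L-1}\tilde W_{L-1}^T=W_{L-1}W_{L-1}^T+\mu I .
$$

*Proof.* Put $G=W_{L-1}W_{L-1}^T$, $w=W_{L-1}W_L$, $b=\|W_L\|^2$ and $v=\Phi_{L-2}^Tg$. Then

$$
\dot G=-vw^T-wv^T,\qquad \dot w=-(G+bI)v,\qquad \dot b=-2v^Tw .
$$

The predictor and the equations for the first $L-2$ layers involve the last two layers only through $w$. The resulting closed system is invariant under $(G,b)\mapsto(G+\mu I,b-\mu)$.

Choose $\mu=b(0)-\delta$ if $b(0)\ge2\delta$, and $\mu=0$ otherwise. Then $|\mu-\alpha_L^2|\le3\delta$ and $b(0)-\mu\le2\delta$. Consider the matrix

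$$
\begin{pmatrix}G(0)+\mu I&w(0)\\ w(0)^T&b(0)-\mu\end{pmatrix}.
$$

In the first case it is positive semidefinite because both diagonal blocks are at least $\delta$ and $\|w(0)\|\le\delta$. In the second case it is a Gram matrix.

Take the first $d_{L-2}$ rows of its square root as $\tilde W_{L-1}(0)$ and the last row as $\tilde W_L(0)^T$. Keep the earlier layers. This gives (10), and uniqueness for the closed system gives the other claims at finite times.

If a stage is run to convergence, the shadow weights stay bounded, and we continue from any of their limit points. All the identities, including the conservation laws, pass to that limit. ∎

**Lemma C.2.** Consider a network with any number of outputs whose initialization satisfies (10). At a checkpoint, put $E_l=W_lW_l^T-a_lI$ and $N=\max(1,\|W_1\|,\dots,\|W_L\|)$.

(i) $E_l\succeq-C\delta I$ for all $l$. With one output, the second largest eigenvalue of $E_l$ is at most $C\delta$.

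(ii) For $1\le j\le L$,

$$
\Big\|\Phi_j\Phi_j^T-\prod_{l\le j}(a_lI+E_1)\Big\|\le CN^{2j-2}\sqrt\delta .
$$

(iii) With one output, $N^L\le C(1+\|\beta\|)$.

*Proof.* For $l<L$, the singular value decomposition of $W_l(0)$ gives an orthogonal projector $\Pi_l$ of rank $d_{l-1}$ with $\|W_l(0)^TW_l(0)-a_l\Pi_l\|\le4\delta$. Conservation of $D_l$ gives

$$
W_l^TW_l=a_l\Pi_l+E_{l+1}+\Delta_l,\qquad\|\Delta_l\|\le8\delta .
\tag{11}
$$

(i) The eigenvalues of $W_lW_l^T$ are the $d_{l-1}$ largest eigenvalues of (11). By Weyl's inequalities,

$$
\lambda_{\min}(E_l)\ge\lambda_{\min}(E_{l+1})-8\delta,\qquad
\lambda_2(E_l)\le\lambda_2(E_{l+1})+8\delta .
$$

Induct downward from $E_L=W_LW_L^T$. This matrix is positive semidefinite, and it has rank at most one when there is one output.

(ii) Choose an orthogonal projector $\Pi'$ of rank $d_{l-1}$ with $W_l=W_l\Pi'$. Multiply (11) on both sides by $I-\Pi'$ and use (i). This gives

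$$
a_l\|\Pi_l(I-\Pi')\|^2\le C\delta .
$$

Since the ranks agree, $\|\Pi'(I-\Pi_l)\|=\|\Pi_l(I-\Pi')\|$. Indeed, both squares equal $1-s_{\min}(U^TU')^2$, where $U,U'$ are orthonormal bases of the two ranges. Hence $a_l\|W_l(I-\Pi_l)\|\le CN\sqrt\delta$.

By (11),

$$
E_lW_l-W_lE_{l+1}=W_l\Delta_l-a_lW_l(I-\Pi_l),
$$

so the left side has norm at most $CN\sqrt\delta$. Telescoping over the layers,

$$
\|E_1\Phi_{j-1}-\Phi_{j-1}E_j\|\le CN^{j-1}\sqrt\delta .
$$

Consequently,

$$
\Phi_j\Phi_j^T=\Phi_{j-1}(a_jI+E_j)\Phi_{j-1}^T=(a_jI+E_1)\Phi_{j-1}\Phi_{j-1}^T+O(N^{2j-2}\sqrt\delta).
$$

The claim is exact for $j=1$. It follows for all $j$ by induction, because $\|a_jI+E_1\|\le CN^2$.

(iii) We have $\big|\|W_l\|^2-\|W_{l+1}\|^2\big|\le\|D_l\|\le C$, so $\lambda_1(E_1)\ge N^2-C$. If $N^2\ge2C$, evaluate (ii) with $j=L$ on the top eigenvector of $E_1$. This gives

$$
\|\beta\|^2\ge2^{-L}N^{2L}-C'N^{2L-2}.
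$$

Thus either $N$ is bounded by a constant or $\|\beta\|^2\ge2^{-L-1}N^{2L}$. ∎

We also need an elementary inequality. For vectors with $u^Tv\ge0$,

$$
\|u-v\|\,\|u\|\le\|u-v\|\,\|u+v\|\le2\|uu^T-vv^T\| .
\tag{12}
$$

To see this, put $p=u-v$ and $p'=u+v$. Then $2(uu^T-vv^T)=pp'^T+p'p^T$, whose norm is $\|p\|\|p'\|+|p^Tp'|$.

The last lemma collects known random matrix results.

**Lemma C.3.** Let $X$ satisfy Assumption 3.1 with covariance $K$. Fix $\lambda>0$, or take $\lambda=0$ and $\gamma<1$. Let $\nu$ solve (4), and put

$$
T=X^T(XX^T+n\lambda)^{-1},\qquad \mathcal D=1-\tfrac1n\operatorname{tr}K^2(K+\nu)^{-2}.
$$

For deterministic vectors $u,v$ of bounded norm:

(a) With probability tending to one, all $\min(n,d)$ singular values of $X/\sqrt n$ lie in $[c,C]$ (Bai and Yin, 1993).

(b) $u^TTXv\simeq u^TK(K+\nu)^{-1}v$ and $\operatorname{tr}(XX^T+n\lambda)^{-1}\simeq1/\nu$. These are the anisotropic and averaged laws of Knowles and Yin (2017). The case $\lambda=0$ follows from $\lambda\downarrow0$ and (a).

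(c) By Theorems 2 and 5 of Hastie et al. (2022) and polarization,

$$
u^T(I-TX)K(I-TX)v\simeq\frac{\nu^2u^TK(K+\nu)^{-2}v}{\mathcal D},\qquad
\operatorname{tr}T^TKT\simeq\frac1{\mathcal D}-1 .
$$

On the event in (a), $\|T\|=O(n^{-1/2})$. The linear and quadratic forms in $Te$ used below therefore have conditional variance $O(1/n)$, and we may replace them by their means over $e$.

### C.2 Proof of Theorem 3.3

(a) Apply Lemma C.2 to the shadow network. By (iii), $N\le C$. By (i), there is a vector $\zeta$ with $\|E_1-\zeta\zeta^T\|\le C\delta$.

Polynomials are Lipschitz in operator norm on bounded sets of matrices. So (ii) with $j=L$ gives

$$
\|\beta\beta^T-\beta'\beta'^T\|\le C\sqrt\delta,\qquad \beta'=\sqrt{H(\|\zeta\|^2)}\,\zeta .
$$

Choose the sign of $\zeta$ so that $\beta^T\beta'\ge0$. Then (12) gives $\|\beta-\beta'\|\le C\sqrt\delta$.

On the shell $1/(2M)\le\|\beta\|\le2M$, we have $q(\beta)\in[c,C]$ and $(qH(q))'\ge H(q)\ge q^{L-1}\ge c$. The map $z$ is therefore $C$-Lipschitz on this shell. Since $\zeta=z(\beta')$,

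$$
\|E_1-\zeta\zeta^T\|\le C\delta,\qquad \|\zeta-z(\beta)\|\le C\sqrt\delta .
\tag{13}
$$

In the original network, $W_1W_1^T-\alpha_1^2I$ equals $E_1$ if $L\ge3$, and is within $3\delta$ of it if $L=2$. This proves the first bound.

For the second, Lemma C.1 and (ii) give

$$
\Phi\Phi^T=\tilde\Phi_{L-1}\tilde\Phi_{L-1}^T-\mu\Phi_{L-2}\Phi_{L-2}^T
=\big((a_{L-1}-\mu)I+E_1\big)\prod_{l\le L-2}(a_lI+E_1)+O(\sqrt\delta).
$$

Since $|a_{L-1}-\mu-\alpha_{L-1}^2|\le3\delta$, (13) shows that this is $h(zz^T)+O(\sqrt\delta)$.

(b) The original network satisfies (10) with $\delta=0$, and $H=h$. Lemma C.2 gives $E_1\succeq0$, $\Phi\Phi^T=h(E_1)$ and $BB^T=E_1h(E_1)$. The map $q\mapsto qh(q)$ is a bijection of $[0,\infty)$, so $E_1=Q$. ∎

### C.3 Proof of Theorem 3.4

Work with the shadow network, which has the same loss curve. With several outputs, use the original network.

(a) Lemma C.2(i) gives $W_lW_l^T\succeq(a_l-C\delta)I\succeq cI$ for $l<L$ at all times. Hence $\dot\ell\le-\|\Phi^Tg\|_F^2\le-c\|g\|_F^2$, which implies convergence.

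(b) At the limit, $P\beta=\beta_{\rm sc}$. Conservation of $P_\perp W_1$ gives $\|P_\perp\beta\|\le CN^{L-1}$. Lemma C.2(iii) then gives $N^L\le C(1+N^{L-1})$, so $N\le C$.

Thus $1/M\le\|\beta\|\le C$, and (13) applies. The matrix $P_\perp E_1P_\perp$ is conserved and has initial norm at most $4\delta$. It follows that $\|P_\perp\zeta\|^2\le C\delta$. By (13), $\|P_\perp z(\beta)\|\le C\sqrt\delta$, and hence $\|P_\perp\beta\|\le C\sqrt\delta$. ∎

### C.4 Proof of Theorem 3.5 and Corollaries 3.6 and 3.7

If $\lambda=0$ and $\gamma>1$, then $\Phi$ has full row rank and, with probability tending to one, $X$ has full column rank. Linear transfer then returns $\beta_{\rm sc}$.

In the other cases,

$$
\beta_{\rm lt}=\Phi\Phi^TX^T(X\Phi\Phi^TX^T+n\lambda)^{-1}y .
$$

The spectrum of $\Gamma$ lies in $[c,C]$. On the event of Lemma C.3(a), together with $\|y\|\le C\sqrt n$, this expression is Lipschitz in $\Phi\Phi^T$ near $\Gamma$. By Theorem 3.3 we may replace $\Phi\Phi^T$ by $\Gamma$.

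Write $X=Z\Sigma^{1/2}$. Then $\Sigma^{1/2}\beta_{\rm lt}=K^{1/2}\hat u$, where $\hat u$ is the ridge estimator for the design $ZK^{1/2}$ and the coefficient vector $u=K^{-1/2}\Sigma^{1/2}\beta_{\rm t}$. Therefore $\mathcal R_{\rm lt}=(\hat u-u)^TK(\hat u-u)$, and Lemma C.3(c) proves the theorem.

*Corollary 3.6.* The spike in (3) changes the normalized traces by $O(1/d)$. The eigenvalue of $\nu(K+\nu)^{-1}$ is $(1-m)/(1+\chi m)$ along $\beta_0$ and $1-m$ on its complement. This gives (5).

At $\lambda=0$ we have $m=\gamma$. The same calculation with $\chi=0$ gives

$$
\mathcal R_{\rm sc}+\sigma^2\simeq\frac{\sigma^2+(1-\gamma)^2}{1-\gamma}.
\tag{14}
$$

Subtracting (5) from (14) proves (6).

*Corollary 3.7.* Let $p>p'$ be the limiting eigenvalues of $K(K+\nu)^{-1}$ on the range and kernel of $\Pi$. They satisfy

$$
\rho p+(1-\rho)p'=\gamma,\qquad \frac p{1-p}=(1+\chi)\frac{p'}{1-p'} .
$$

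With $s=p-p'$, we get $p=\gamma+(1-\rho)s$ and $p'=\gamma-\rho s$. This is the stated equation for $s$, whose right side increases from $1$ to $\infty$ on the stated interval.

The denominator in Theorem 3.5 becomes

$$
1-\frac{\rho p^2+(1-\rho)p'^2}{\gamma}=1-\gamma-\frac{\rho(1-\rho)s^2}{\gamma},
$$

which is positive because $p,p'\in(0,1)$. The numerator is $\sigma^2+(1-p)^2\cos^2\theta+(1-p')^2\sin^2\theta$, which expands to

$$
\sigma^2+(1-\gamma)^2-2(1-\gamma)(\cos^2\theta-\rho)s+\big[(1-\rho)^2\cos^2\theta+\rho^2\sin^2\theta\big]s^2 .
$$

Subtracting their ratio from (14) gives the claim. ∎

### C.5 Proof of Theorem 3.8

Every estimator in the theorem has the form $T(X)y$ and is equivariant under the orthogonal matrices that commute with $\Pi$. Its expected error is therefore constant on the orbit of $\beta_{\rm t}$ under that group. The uniform law on the orbit has second moment

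$$
V=\frac{\cos^2\theta}{k}\Pi+\frac{\sin^2\theta}{d-k}(I-\Pi).
$$

For fixed $X$, the error averaged over the orbit and the noise is

$$
\operatorname{tr}\big[(TX-I)V(TX-I)^T\big]+\sigma^2\|T\|_F^2 .
$$

This is strictly convex in $T$, with unique minimizer $T_*=VX^T(XVX^T+\sigma^2I)^{-1}$.

At $\alpha_*$, (7) is solved by $q_0=\alpha_*^2(\Lambda^{1/(L-1)}-1)$, so $1+\chi=\Lambda$. Hence $\Gamma=(n\lambda_*/\sigma^2)V$, and linear transfer with $(\alpha_*,\lambda_*)$ uses exactly $T_*$.

A competitor in item 1 uses $T=\Gamma'X^T(X\Gamma'X^T+n\lambda)^+$. Here $\Gamma'$ is a combination of $\Pi$ and $I-\Pi$ that is not proportional to $V$. It suffices to show that $T\ne T_*$ almost surely.

*Case $n<d$.* The range of $T_*$ is $V\operatorname{row}(X)$, while that of $T$ lies in $\Gamma'\operatorname{row}(X)$. Equality would make $\operatorname{row}(X)$ invariant under $V^{-1}\Gamma'$. It would then be the sum of its intersections with the range and kernel of $\Pi$. Almost surely these have total dimension $(n+k-d)_++(n-k)_+<n$, a contradiction.

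*Case $n\ge d$.* Almost surely $T_*=(X^TX+\sigma^2V^{-1})^{-1}X^T$ has rank $d$. Equality would force $\Gamma'$ to be invertible, and then $n\lambda\Gamma'^{-1}=\sigma^2V^{-1}$. This is again a contradiction.

For item 2, average over the full orthogonal group, which replaces $V$ by $I/d$. The best estimator in that class is then a ridge estimator. This is the case $\Gamma'=I$ of item 1. ∎

### C.6 Proof of Theorem 3.9

Work with the shadow network, and measure time from the start of fine-tuning. Lemma C.2(iii) gives $N(0)\le C$.

**Part 1: the trajectory is bounded.** The loss is nonincreasing, so $\|X(\beta(t)-\beta_{\rm sc})\|\le\|X(\beta_0-\beta_{\rm sc})\|$. The bound on the condition number gives $\|P\beta(t)\|\le C$.

Conservation of $P_\perp W_1$ gives $\|P_\perp\beta(t)\|\le CN(t)^{L-1}$. By Lemma C.2(iii), $N(t)^L\le C(1+N(t)^{L-1})$. Thus $N(t)\le C$ and $\|\beta(t)\|\le C$ for all $t$.

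**Part 2: the flow converges.** The matrix $P_\perp E_1P_\perp$ is conserved. Since $\|P_\perp z_0\|\ge c$, applying (13) at time zero gives

$$
\lambda_1(E_1(t))\ge\|P_\perp z_0\|^2-C\sqrt\delta\ge c .
$$

For small $\delta_0$, Lemma C.2(ii) with $j=L$ now gives $\|\beta(t)\|\ge c$. Hence $\|W_2\cdots W_L\|\ge\|\beta\|/N\ge c$, and

$$
\dot\ell\le-\|\dot W_1\|_F^2=-\|W_2\cdots W_L\|^2\|g\|^2\le-c\|g\|^2 .
$$

The loss decays exponentially. The original network has the same loss curve, so both networks converge, and $P\beta_{\rm ft}=\beta_{\rm sc}$.

**Part 3: the vector $P_\perp z$ is nearly conserved.** By Parts 1 and 2, (13) holds along the entire path with uniform constants. Writing $z(t)=z(\beta(t))$, conservation of $P_\perp E_1P_\perp$ gives

$$
\|P_\perp z(t)z(t)^TP_\perp-P_\perp z_0z_0^TP_\perp\|\le C\sqrt\delta .
$$

By (12), $P_\perp z(t)$ lies within $C\sqrt\delta$ of either $P_\perp z_0$ or $-P_\perp z_0$. For small $\delta_0$ these two closed balls are disjoint. The path is continuous and starts in the first, so

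$$
\|P_\perp z(t)-P_\perp z_0\|\le C\sqrt\delta\qquad(0\le t\le\infty).
\tag{15}
$$

**Part 4: the gain.** Let $S=\|\beta_{\rm sc}\|^2$ and $q=\|z(\infty)\|^2$. Since $\|Pz(\infty)\|^2=S/H(q)$, (15) gives

$$
q-S/H(q)=\|P_\perp z_0\|^2+O(\sqrt\delta).
$$

The function $q\mapsto q-S/H(q)$ has derivative at least one on $(0,\infty)$. It takes the value $\|P_\perp z_0\|^2$ at a unique point $q_*\ge\|P_\perp z_0\|^2$, and $|q-q_*|\le C\sqrt\delta$.

Set $\kappa=\sqrt{H(q_*)/H(q_0)}$. Then

$$
P_\perp\beta_{\rm ft}=\sqrt{H(q)}\,P_\perp z(\infty)=\kappa P_\perp\beta_0+O(\sqrt\delta).
$$

Moreover,

$$
q_*-q_0=\frac S{H(q_*)}-\|Pz_0\|^2=q_0\,\frac{S/\kappa^2-\|P\beta_0\|^2}{\|\beta_0\|^2}.
$$

Substituting this into $\kappa^2=\prod_{l<L}\big(1+\frac{q_*-q_0}{a_l+q_0}\big)$ gives (8).

Each factor in (8) is positive, because $r_l\le1$ and $\|P\beta_0\|<\|\beta_0\|$. Each is also nonincreasing in $\kappa$. The positive solution is therefore unique. ∎

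### C.7 Proof of Theorem 3.10

Since $0<\gamma<1$, we have $\nu\in[c,C]$ and $cI\preceq A\preceq(1-c)I$. In particular $\|\Omega\|\le C$. Lemma C.3(b) gives

$$
\|P\beta_0\|^2\simeq\beta_0^TA\beta_0,\qquad
\|\beta_{\rm sc}\|^2=\|P\beta_{\rm t}+X^+e\|^2\simeq\beta_{\rm t}^TA\beta_{\rm t}+\sigma^2/\nu .
$$

Together with Lemma C.3(a), this verifies the hypotheses of Theorem 3.9, for a larger $M$, with probability tending to one.

Let $\hat\kappa$ be the resulting random gain. The unique root of (8) is continuous on the compact parameter set

$$
r_l\in[0,1],\qquad \|\beta_{\rm sc}\|^2/\|\beta_0\|^2\in[0,C],\qquad \|P\beta_0\|^2/\|\beta_0\|^2\in[0,1-c].
$$

Hence $\hat\kappa\simeq\kappa$. Using $\beta_{\rm t}-\beta_{\rm sc}=P_\perp\beta_{\rm t}-X^+e$ and Theorem 3.9,

$$
\mathcal T_{\rm ft}\simeq2\hat\kappa\,(P_\perp\beta_{\rm t}-X^+e)^T\Sigma P_\perp\beta_0-\hat\kappa^2\beta_0^TP_\perp\Sigma P_\perp\beta_0 .
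\tag{16}
$$

The form $(X^+e)^T\Sigma P_\perp\beta_0$ has conditional mean zero and variance $O(1/n)$. Lemma C.3(c) lets us replace $P_\perp\Sigma P_\perp$ by $\Omega$ in the other two terms. This proves (9).

Now let $X=Z\Sigma^{1/2}$ be Gaussian. At fixed $n<d$, the hypotheses of Theorem 3.9 hold almost surely for some finite $M$. Thus (16) is an equality if $\delta=0$, or after taking the limit $\delta\to0$.

If $\hat\kappa^2>\|\beta_{\rm sc}\|^2/\|\beta_0\|^2$, every factor in (8) is at most $2$. In all cases, then, $\hat\kappa^2\le2^{L-1}+\|\beta_{\rm sc}\|^2/\|\beta_0\|^2$. It follows that

$$
|\mathcal T_{\rm ft}|\le C(1+\|\beta_{\rm sc}\|^2)\le C\big(1+e^T(ZZ^T)^{-1}e\big).
$$

The last quadratic form is $\sigma^2$ times a ratio of independent chi-squared variables with $n$ and $d-n+1$ degrees of freedom. Its second moment is bounded for large $d$. So $\mathcal T_{\rm ft}$ is uniformly integrable, and (9) holds in expectation. ∎

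### C.8 Proof of Corollary 3.11

For $\Sigma=I$, the limits are $\nu=1/\gamma-1$, $A=\gamma I$ and $\Omega=(1-\gamma)I$. This gives (1). With $s=\eta/\kappa^2-1$, the gain equation becomes

$$
(1+s)\prod_{l<L}(1+\gamma r_ls)=\eta,\qquad \kappa^2=\frac\eta{1+s}.
\tag{17}
$$

The left side increases strictly for $s>-1$ and equals $1$ at $s=0$. If $\sigma=0$, then $s=0$ and $\kappa=1$. Assume from now on that $\sigma>0$.

(a) Equation (17) gives $0<s<\eta-1$, so $1<\kappa<\sqrt\eta$. The formula for the gap follows by expanding (1), and it is strictly increasing in $\kappa>1$.

Increasing any $r_l$ decreases $s$ and so increases $\kappa$. As $\alpha$ increases, every $a_l$ increases and $q_0$ decreases, because $q_0H(q_0)=1$. Thus every $r_l$ decreases strictly to zero, and $\kappa$ decreases strictly to one.

(b) As $\gamma\uparrow1$, we have $\eta\sim\sigma^2/(1-\gamma)$, and (17) gives $s^L\prod_lr_l\sim\eta$. Hence

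$$
\kappa^2\sim\eta^{1-1/L}\Big(\prod_{l<L}r_l\Big)^{1/L}\to\infty .
$$

It follows that $\mathcal T_{\rm ft}\sim-(1-\gamma)\kappa^2$ uniformly in $\theta$, which is the claim.

(c) All the $r_l$ equal $r=q_0/(\alpha^2+q_0)$, where $q_0(\alpha^2+q_0)^{L-1}=1$.

If $\alpha>1$, then $r\le q_0\le\alpha^{-2(L-1)}$. Therefore $\kappa^2=(1+\gamma rs)^{L-1}\le e^{Lr\eta}\to1$.

If $\alpha\le1$, then $1\le q_0e^{Lq_0}$, which forces $Lq_0\to\infty$. Since $r\ge q_0/(1+q_0)$, we also have $Lr\to\infty$. By (17), $1+(L-1)\gamma rs\le\eta$. Hence $s\to0$ and $\kappa^2\to\eta$. ∎
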